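# The joint law of the extreme eigenvalues of the β-Jacobi ensemble: uniform expansions and edge crossovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $\beta>0$ we study the probability that all $N$ eigenvalues of the $\beta$-Jacobi ensemble lie between two barriers. When both barriers compress the spectrum, or one does and the other is absent, we expand its logarithm to all orders, in closed form through the constant term. The only hypothesis is that explicit compression parameters exceed a constant depending on $\beta$. The error bounds are uniform in $N$, in both degrees of freedom $M_1,M_2\ge N$, and in the barriers. If each $M_i-N$ converges or is asymptotically a positive multiple of $N$, we also find the limit law of the largest eigenvalue when the smallest is conditioned to exceed an arbitrary level. In that regime the joint distribution function is determined up to a factor $1+o(1)$ for all positions of the barriers.

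## 1. Introduction

The Jacobi ensemble is, with the Gaussian and Wishart ensembles, one of the classical models of random matrix theory. It describes the eigenvalues of $\mathcal W_1(\mathcal W_1+\mathcal W_2)^{-1}$, where $\mathcal W_1,\mathcal W_2$ are independent $N\times N$ Wishart matrices with $M_1,M_2\ge N$ degrees of freedom. Its extreme eigenvalues are test statistics in multivariate analysis of variance and in canonical correlation analysis. This paper concerns their joint distribution
$$P_N(\zeta_1,\zeta_2)=\mathrm{Prob}[\lambda_{\min}\ge\zeta_1,\ \lambda_{\max}\le\zeta_2].$$

The typical fluctuations of one extreme eigenvalue were found by Johnstone [2] for $\beta=1,2$ and by Holcomb and Moreno Flores [3] for all $\beta$. Mohd Ramli, Katzav and Pérez Castillo [1] computed the term of order $N^2$ in $\log P_N$ by a saddle-point argument. See Wang and Zeng [4] for rigorous large deviations at this speed, and [1, 5] for the deviations in which a single eigenvalue leaves the spectrum. For fixed off-critical potentials, Borot and Guionnet [6] proved that an expansion to all orders exists, and Charlier and Gharakhloo [7] gave the constant term for $\beta=2$. These expansions do not allow a barrier to approach an edge of the spectrum.

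Two recent works overcome this restriction in other ensembles. Duan [8] obtained an expansion to all orders for the Gaussian ensemble with one barrier, uniform up to the soft edge. Liu and Zhang [9] used the Laguerre and circular ensembles to find the large-gap constants of the three limiting processes; for the circular ensemble see also [11]. Both [8] and [9] confirm the Tracy–Widom tail predicted in [10].

Our purpose is to treat the Jacobi problem with its two independent barriers and two free degrees of freedom. Put $b=\beta/2$. When both barriers compress the spectrum we prove
$$P_N=C_N\,e^{-bN^2S+(b-1)H}\Big(\frac{h_1h_2}{N^2}\Big)^{\frac{b+1/b-3}{8}}\Big(\frac{(1+v_1)(1+v_2)}{2(v_1+v_2)}\Big)^{b+1/b-2}\Big[1+O\Big(\frac1{\rho_1}+\frac1{\rho_2}\Big)\Big].$$
Here $S$ is the action of [1], $C_N$ is an explicit constant independent of the barriers, and the other quantities are elementary functions defined in Section 2. The number $\rho_i$ measures the compression at the $i$th barrier. The results are as follows.

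* Theorem 1 gives this formula and its corrections to every order, provided $\rho_1,\rho_2$ exceed a constant depending only on $\beta$. There is no other restriction on $N,M_1,M_2,\zeta_1,\zeta_2$.
* Theorem 2 does the same for a single barrier.
* Theorem 3 treats a barrier at or beyond an edge, including an edge displaced by the other barrier. It assumes that each $M_i-N$ converges or is asymptotically a positive multiple of $N$. Under this assumption the three theorems cover all barriers (Corollary 4).

The proof uses loop equations, as in Johansson [12]. Evaluating them at a zero of their linear coefficient, and the resulting recursion for moments, appear in [8] for one barrier. Positive association is used to bound fluctuations in [9]. Fixing the constant by shrinking the interval goes back to [13], and transport methods for $\beta$-ensembles to [14, 15]. Here we move both barriers together, along flows that transport the constrained density exactly. This makes the errors from the two edges integrable, and it carries the law of one extreme eigenvalue to that of an unconstrained ensemble.

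Section 2 fixes notation and states the results we quote. Section 3 contains the estimates. Section 4 states and proves the theorems case by case, and Section 5 concludes. Two calculations are placed in the appendices.

## 2. Jacobi ensembles: notation and known facts

Let $M_1,M_2\ge N$ be real, and put
$$a_i=M_i-N,\quad \alpha_i=\frac{a_i}N,\quad A=M_1+M_2,\quad \gamma=1-\frac1b,\quad \kappa=\frac{b\gamma^2-1}8,\quad \chi(x)=x(1-x).$$
Then $P_N(\zeta_1,\zeta_2)=Z(\zeta_1,\zeta_2)/Z(0,1)$, where
$$Z(\zeta_1,\zeta_2)=\int_{[\zeta_1,\zeta_2]^N}\prod_{i<j}|\lambda_i-\lambda_j|^{\beta}\prod_i\lambda_i^{ba_1}(1-\lambda_i)^{ba_2}\chi(\lambda_i)^{b-1}\,d\lambda .$$
Selberg's formula gives $Z(0,1)=\mathcal S(ba_1+b,ba_2+b)$ with
$$\mathcal S(p,q)=\prod_{j=0}^{N-1}\frac{\Gamma(p+jb)\Gamma(q+jb)\Gamma(1+b+jb)}{\Gamma(p+q+(N+j-1)b)\Gamma(1+b)}.$$
The reflection $x\mapsto1-x$ exchanges the indices 1 and 2. In the proofs $a_1,a_2>0$. For $a_i=0$, formulas are understood as limits.

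### 2.1 The constrained density

For $0<u_1<u_2<1$ let $w(z)=\sqrt{(z-u_1)/(z-u_2)}$, with $\operatorname{Re}w>0$ off $[u_1,u_2]$. Put $w_1=w(0)$, $w_2=w(1)$ and
$$h_1=\tfrac12(A-a_1/w_1-a_2/w_2),\qquad h_2=\tfrac12(A-a_1w_1-a_2w_2).$$
The constrained density of [1], normalized to mass $N$, is
$$f(x)=\frac{A-\frac{a_1\sqrt{u_1u_2}}{x}-\frac{a_2\sqrt{(1-u_1)(1-u_2)}}{1-x}}{2\pi\sqrt{(x-u_1)(u_2-x)}}=\frac{A(x-z_1)(z_2-x)}{2\pi\chi(x)\sqrt{(x-u_1)(u_2-x)}}.\tag{1}$$
The first numerator is concave and equals $2h_i$ at $u_i$. So if $h_1>0$ and $h_2\ge0$, then $\mu=f\,dx$ is positive on $[u_1,u_2]$ and $0<z_1<u_1<u_2\le z_2<1$. Put
$$v_i=w(z_i),\qquad \rho_1=h_1v_1,\qquad\rho_2=\frac{h_2}{v_2},\qquad h_3=\frac{A(u_2-z_1)(z_2-u_1)}{2\chi(u_2)}.$$
Thus $0<v_1<w_1<1<w_2<v_2\le\infty$.

The natural edges $\zeta_-<\zeta_+$ are the roots of $a_1^2/x+a_2^2/(1-x)=A^2$. As a function of $u_2$, $h_2$ is concave, equals $N$ at $u_1$, and tends to $-\infty$ at 1. Its zero in $(u_1,1)$ is the displaced edge $U(u_1)$ of [1], and $U(\zeta_-)=\zeta_+$. We consider two situations.

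* **(I)** $(u_1,u_2)=(\zeta_1,\zeta_2)$ and $h_1,h_2>0$.
* **(II)** $\zeta_-<\zeta_1<\zeta_2=1$ and $(u_1,u_2)=(\zeta_1,U(\zeta_1))$. Here $z_2=u_2$, $v_2=\infty$, and $h_1>0$ by (B.3).

The action is defined by $N^2S=-\iint\log|x-x'|\,d\mu\,d\mu-\int(a_1\log x+a_2\log(1-x))\,d\mu$. It is evaluated in [1]:
$$\begin{aligned}S={}&-(2+\alpha_1+\alpha_2)\Big[\alpha_1\log\tfrac{\sqrt{u_1}+\sqrt{u_2}}2+\alpha_2\log\tfrac{\sqrt{1-u_1}+\sqrt{1-u_2}}2\Big]+\tfrac{\alpha_1^2}4\log (u_1u_2)\\&+\tfrac{\alpha_2^2}4\log\big((1-u_1)(1-u_2)\big)+\alpha_1\alpha_2\log\tfrac{\sqrt{u_2(1-u_1)}+\sqrt{u_1(1-u_2)}}2-\log\tfrac{u_2-u_1}4 .\end{aligned}$$
We also need the entropy term $H=\int\log(\chi f)\,d\mu$. By Appendix B,
$$H=N\log\frac{h_3}{\pi(w_2^2-w_1^2)}+\frac{AQ(1)-a_1Q(w_1)-a_2Q(w_2)}2,\qquad Q(w)=\log\frac{(w+v_1)^2(1+w/v_2)^2}{w(1+w)^2}.\tag{2}$$

### 2.2 Two quoted results

**Stochastic comparison** [16]. Let $p,q$ be probability densities with respect to a product of $\sigma$-finite measures on a product of intervals. If $p(x\wedge x')q(x\vee x')\ge p(x)q(x')$ for all $x,x'$, then $q$ stochastically dominates $p$.

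The function $\prod_{i<j}(x_j-x_i)_+^\beta$ satisfies this lattice inequality with itself. Hence multiplying the one-particle weight by a nondecreasing function moves the ordered particles stochastically to the right.

**Edge limits** [3, Theorems 4 and 9]. Let $M_1>N$. If $\liminf M_2/N>1$, then
$$\mathrm{Prob}\Big[\Big(\frac{A\sqrt{\zeta_+-\zeta_-}}{2\chi(\zeta_+)}\Big)^{2/3}(\lambda_{\max}-\zeta_+)\le\theta\Big]\to F_\beta(\theta),\tag{3}$$
where $F_\beta$ is the Tracy–Widom distribution. If $a_2\to a\in[0,\infty)$, then
$$\mathrm{Prob}[NM_1(1-\lambda_{\max})\ge\theta]\to T_{\beta,a}(\theta),\tag{4}$$
the survival function of the lowest eigenvalue of the stochastic Bessel operator.

Both limits are positive everywhere [9, Theorem 1.1]. They are continuous, being nondegenerate limits of log-concave laws in the Gaussian and Laguerre ensembles (in the variable $\log\lambda$ at the hard edge).

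Both statements extend to $-1<M_1-N\le0$. Indeed, multiply the weight by $x^\beta$. With $N$ particles this gives a stochastically larger $\lambda_{\max}$. With $N-1$ particles it gives a smaller one, as is seen by conditioning on $\lambda_{\min}$. The centerings change by $O(1/N)$ and the scales by a factor $1+o(1)$.

## 3. Analytics: the Coulomb gas between moving barriers

In this section we are in situation (I) or (II), $\mathbb E$ refers to the gas confined to $[\zeta_1,\zeta_2]$, and $\nu=\sum\delta_{\lambda_i}$. Constants depend only on $\beta$ and on the order of the moment or expansion concerned. We use the coordinates
$$s=\frac{z-\zeta_1}{z-\zeta_2},\qquad y=\frac{x-\zeta_1}{\zeta_2-x}\in(0,\infty),$$
and write $\Delta=\zeta_2-\zeta_1$.

### 3.1 A bound on fluctuations

**Lemma 1.** *Let $\varphi$ be real and $C^1$, with $|y\varphi'(y)|\le1$ and $\int_0^\infty|\varphi'|\le1$. Then $F=\sum\varphi(y_i)$ satisfies $\log\mathbb Ee^{\theta(F-\mathbb EF)}\le|\theta|+\theta^2/(2\beta)$.*

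*Proof.* By truncation it suffices to treat a weight $\mathsf w$ with compact support in $(\zeta_1,\zeta_2)$. Consider two ordered configurations of $N+1$ points. The first is $\zeta_1$ followed by the gas with weight $\mathsf wy^\beta$. The second is the gas with weight $\mathsf w$ followed by $\zeta_2$.

Take $\mathsf w(x)(\zeta_2-x)^{-\beta}dx+\delta_{\zeta_1}+\delta_{\zeta_2}$ as reference measure. Both densities are then proportional to $\prod_{i<j}(x_j-x_i)_+^\beta$ on their supports. The coordinatewise minimum of a configuration of each type is of the first type, and the maximum is of the second.

By stochastic comparison, the $i$th particle for the weight $\mathsf wy^\beta$ lies stochastically between the $i$th and $(i+1)$st particles for $\mathsf w$. So multiplying any weight by $y^\beta$ changes the expected number of particles below any level by at most 1.

For $n=\lceil|\theta|/\beta\rceil$, the gas with weight $\mathsf we^{\theta\varphi}$ lies stochastically between those with weights $\mathsf wy^{\pm n\beta}$. Its expected counting function therefore differs from the original one by at most $n$, and so does its mean of $F$. This says that $|\frac d{d\theta}\log\mathbb Ee^{\theta(F-\mathbb EF)}|\le1+|\theta|/\beta$. ∎

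### 3.2 The loop equation

Let $G(z)=\int\frac{d\mu(x)}{z-x}$, $g(z)=\int\frac{d(\nu-\mu)(x)}{z-x}$ and $W(z)=\frac{a_1}z+\frac{a_2}{z-1}$. By (1),
$$Y:=G+\frac W2=\frac{A(z-z_1)(z_2-z)}{2\chi(z)\sqrt{(z-u_1)(z-u_2)}},$$
with the root asymptotic to $z$. The divergence of the field $\sum\psi(\lambda_i)\partial_i$ with respect to the Gibbs measure is
$$\mathcal L_\psi[\nu]=b\iint\frac{\psi(x)-\psi(x')}{x-x'}\,d\nu\,d\nu+b\int\psi W\,d\nu+(1-b)\int\chi\cdot(\psi/\chi)'\,d\nu .$$
For $\psi(x)=\frac{\chi(x)}{z-x}=\frac{\chi(z)}{z-x}+x+z-1$, denote the field by $\nabla_z$ and the divergence by $\mathcal L_z$. Substitution gives
$$\tfrac1b\mathcal L_z[\mu]=\chi(G^2+WG)+N(A-N)+\gamma\big((\chi G)'+N\big),$$
$$\tfrac1b\big(\mathcal L_z[\nu]-\mathcal L_z[\mu]\big)=2\chi Yg+\Theta,\qquad\Theta:=\chi g^2+\gamma(\chi g)'.\tag{5}$$

Write $\equiv$ for equality modulo the span of $1/(z-\zeta_1)$ and, in (I) only, $1/(z-\zeta_2)$. Define
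$$m(z)=-\frac\gamma2\frac d{dz}Q(w(z)),\qquad B(z,z')=\frac{w'(z)\,w'(z')}{b\,(w(z)+w(z'))^2}.$$
Then
$$\tfrac1b\mathcal L_z[\mu]+2\chi Ym\equiv0,\qquad \frac1b\int\frac{\chi(x)\,d\mu(x)}{(z-x)(z'-x)^2}+2\chi YB(z,z')\equiv0.\tag{6}$$
To see this, note that the boundary values on $(u_1,u_2)$ satisfy
$$Y_+=-Y_-,\qquad m_++m_-=-\gamma(\log\chi f)',\qquad B_++B_-=-\frac1{b(z-z')^2}.$$
So the left sides of (6) have no jump. They vanish at infinity and are $O(|z-u_i|^{-3/2})$ at $u_i$, so their poles are at most simple. In (II) they are $O(|z-u_2|^{-1/2})$, so there is no pole at $u_2$.

Let $F$ be a Lipschitz function of the ordered particles, and integrate $\nabla_zF$ by parts. Boundary terms arise only at barriers inside $(0,1)$, and they are multiples of $1/(z-\zeta_i)$. Therefore
$$2\chi Y\,\mathbb E[F(g-m)]+\mathbb E\big[F\Theta+\tfrac1b\nabla_zF\big]\equiv0.\tag{7}$$

### 3.3 Moving the barriers

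Let $s_1,s_2,r_1$ be the values of $s$ at $z=0,1,z_1$, and in (I) let $r_2=s(z_2)$. Thus $0<r_1<s_1<1<s_2$, with $s_2<r_2$ in (I) and $s_2=\infty$ in (II). Put
$$p(s)=(1-s/s_1)(1-s/s_2),\qquad\Pi(s)=(1-s)p(s).$$
Then
$$Y\,dz=\omega\,ds,\qquad\omega=\frac{\mathsf h\,(1-s/r_1)\,q(s)}{\sqrt s\;\Pi(s)}.\tag{8}$$
In (I), $q=1-s/r_2$ and $\mathsf h=h_1$. In (II), $q=\sqrt{1+s/y_*}$ and $\mathsf h=h_1\sqrt{1+1/y_*}$, where $y_*=w_2^2-1$ is the value of $y$ at $u_2$.

Put $R_1=\mathsf h\sqrt{r_1}$. In (I), $R_1=\rho_1$ and we put $R_2=\rho_2$. In (II) we have
$$\frac{R_1^2}{\rho_1^2}=\frac{(1-u_1)(u_2-z_1)}{(u_2-u_1)(1-z_1)}\ge1,$$
and all terms below involving $R_2$ or $r_2$ are omitted. The small parameters are
$$\varepsilon=\frac1{R_1}+\frac1{R_2},\qquad\varepsilon_1=\frac1{R_1}+\frac{\sqrt{r_1}}{R_2}.$$
By (8), the density of $\mu$ in $y$ is at most $\mathsf h(1+y/r_1)/[\pi\sqrt y(1+y)(1+y/s_1)]$. Hence
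$$N\le\frac{\mathsf hs_1}{r_1},\qquad\int\frac{r_1^2\,d\mu}{(r_1+y)^2}\le R_1.\tag{9}$$

Now move the endpoints by
$$\dot u_i=\psi(u_i),\qquad\psi(x)=\frac{\chi(x)}{x-z_1}.\tag{10}$$
This flow transports $\mu$, that is, $\partial_tY+(\psi Y)'=0$. Indeed, both terms are analytic off $[u_1,u_2]$, are $O(z^{-2})$ at infinity, and change sign across the cut. Their singularities of order $3/2$ cancel by (10). Their sum times $\sqrt{(z-u_1)(z-u_2)}$ is thus entire and vanishes at infinity.

In particular, the coefficient of $(z-u_2)^{-1/2}$ in $Y$ solves a linear homogeneous differential equation, so $h_2=0$ is preserved. Since $\psi(1)=0$, the barriers move with velocity $\psi$ in both situations.

In the coordinate $s$, the velocity of a transported point vanishes at $0,1,\infty$ and has a simple pole at $r_1$. It is
$$X(s)=k\,\frac{s(1-s)}{s-r_1},\qquad k=\frac{\chi(\zeta_1)\Pi(r_1)}{\Delta^2r_1}>0 .$$
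Evaluating $\partial_t\omega+(X\omega)'=0$ at $s=0$, and in (I) at $s=\infty$ and $s=r_2$, gives
$$\dot{\mathsf h}=\frac{k\mathsf h}{2r_1},\qquad\dot h_2=-\frac{kh_2}2,\qquad\dot r_2=X(r_2)<0.\tag{11}$$
At $s=r_1$ it gives
$$\frac{\dot r_1}{r_1}=k(1-r_1)\Big[\frac1{2r_1}+\frac1{s_1-r_1}+\frac1{s_2-r_1}+\frac{q'(r_1)}{q(r_1)}\Big]\ge k(1-r_1)\Big[\frac1{2r_1}+\frac1{s_1-r_1}\Big].\tag{12}$$
Thus $\dot r_1\ge k(1+r_1)/2$, and
$$\int k\,dt\le2\log2.\tag{13}$$

By (11) and (13), the flow stays in (I) if it starts there. The number $h_1$ stays bounded below, by (11) in (I) and (B.3) in (II). Hence so does $u_1-z_1\ge2u_1h_1/A$. So $\psi$ is uniformly Lipschitz on $[u_1,1]$, the flow exists for all $t\ge0$, and $\zeta_1\to1$. Since $z_1\le a_1/A$ by (B.1), also $r_1\to1$.

We define a **path** starting from the given barriers. In (II) it is this flow. In (I) we alternate the flow and its mirror image, running the $n$th pair of stretches until $1-r_1\le1/n$ and $r_2-1\le1/n$. The path depends only on $\alpha_i$ and the initial $\zeta_i$. At its end $r_1=s_1=1$, and in (I) also $r_2=s_2=1$.

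Along the whole path $r_1$ increases and $r_2$ decreases. So (13) holds for all stretches of one kind taken together, and $\mathsf h,h_2$ never fall below half their initial values. Consequently $R_1(t)\ge\frac12R_1(0)\sqrt{r_1(t)/r_1(0)}$, and
$$\varepsilon(t)\le2\varepsilon(0),\qquad\int\varepsilon_1\frac{dr_1}{r_1}\le4\varepsilon(0).\tag{14}$$

Along (10), a change of variables gives $\frac d{dt}\log Z=\mathbb E\mathcal L_\psi[\nu]$. Since $\mu$ is transported, $\frac d{dt}[-bN^2S+(b-1)H]=\mathcal L_\psi[\mu]$. Now $\mathcal L_\psi=-\mathcal L_{z_1}$ and $Y(z_1)=0$, so (5) yields the exact identity
$$\frac d{dt}\big[\log Z+bN^2S-(b-1)H\big]=-b\,\mathbb E\Theta(z_1).\tag{15}$$

### 3.4 Solving the loop equation

For functions $\phi,e$ of $z$ put
$$\hat\phi=\frac{(z-\zeta_1)(z-\zeta_2)}\Delta\,\phi,\qquad\tilde e=\frac{\Delta(z-\zeta_1)}{\chi(\zeta_1)}\,e,$$
regarded as functions of $s$. For $B$ the hat acts on both variables. Then $e\equiv0$ means that $\tilde e$ is affine in (I) and constant in (II). Direct substitution gives
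$$\hat g=-\int\frac{s\,d(\nu-\mu)}{s+y},\qquad\tilde\Theta=-\frac\Pi s\hat g^2+\gamma s(1-s)\Big(\frac{p\hat g}s\Big)',\qquad\tilde\nabla=\sum_i\frac{s\,\Pi(-y_i)}{s+y_i}\partial_{y_i},\tag{16}$$
and $\widetilde{\chi Y\phi}=\Pi\omega\hat\phi$.

In the sector $|\arg s|\le1$, Lemma 1 bounds every moment of $\hat g-\mathbb E\hat g$ by a constant. The functions $\hat m,\hat B$ are also bounded there. This is because $w^2$ equals $s$ in (I) and $s(1+y_*)/(s+y_*)$ in (II), so that $|\arg w|\le\frac12$ and $|d\log w/d\log s|\le\frac12$.

Let $\ell$ be the affine function interpolating $\tilde e$ at $r_1,r_2$ in (I), and the constant $\tilde e(r_1)$ in (II). Put $\mathcal K\tilde e=(\ell-\tilde e)/(2\Pi\omega)$. Since $\Pi\omega$ vanishes at these nodes, (7) becomes
$$\mathbb E[F(\hat g-\hat m)]=\mathcal K\,\mathbb E\big[F\tilde\Theta+\tfrac1b\tilde\nabla F\big].\tag{17}$$

For $\delta\in[\frac12,1]$ let $D_i(\delta)=\{|\log(s/r_i)|\le\delta\}$ and $D=D_1\cup D_2$. Put $d_1=1/r_1$, $d_2=r_2^2/(s_1s_2)$ and $\|\tilde e\|_i=d_i^{-1}\sup_{D_i}|\tilde e|$. On $D_i$,
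$$|\Pi/s|+|(1-s)p'|+|1/s|\le Cd_i.\tag{18}$$

**Lemma 2.** *If $\tilde e$ is analytic on $D$ and $\{i,j\}=\{1,2\}$, then*
$$\sup_{D_i}|\mathcal K\tilde e|\le C\Big(\frac{\|\tilde e\|_i}{R_i}+\sqrt{\frac{r_1}{r_2}}\,\frac{\|\tilde e\|_j}{R_j}\Big).$$

*Proof.* By (B.1), $R_2d_2=R_1d_1\sqrt{r_2/r_1}$. By (8), $|\Pi\omega|\ge cR_id_i$ on $\partial D\cap D_i$. In (II) the maximum principle finishes the proof.

In (I), suppose first that $r_2\ge e^3r_1$, so that $D_1,D_2$ are disjoint. Then $|\ell|\le C(|\tilde e(r_1)|+\frac{r_1}{r_2}|\tilde e(r_2)|)$ on $D_1$, and $|\ell|\le C(|\tilde e(r_1)|+|\tilde e(r_2)|)$ on $D_2$. Apply the maximum principle on each.

Otherwise all of $r_i,s_i,d_i$ and $R_1/R_2$ are comparable to 1. Then $|\ell|\le C\sup_D|\tilde e|$ on $D$, by Cauchy's estimate if the nodes are close. Apply the maximum principle on $D$. ∎

**Lemma 3.** *If $\varepsilon(0)$ is smaller than a constant depending on $\beta$, then every moment of $\hat g(s)$ is bounded for $s\in D(1)$, uniformly along the path.*

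*Proof.* It suffices to bound $K=\sup_{D(1)}|\mathbb E\hat g|$. We have $s^2(\hat g/s)'=\int s^2(s+y)^{-2}d(\nu-\mu)$. On $D_1(1)$, therefore,
$$|s^2(\mathbb E\hat g/s)'|\le C\int\frac{r_1^2\,d(\mathbb E\nu+\mu)}{(r_1+y)^2}\le C(R_1+K),$$
by (9) and Cauchy's estimate at $r_1$. Hence $\|\mathbb E\tilde\Theta\|_1\le C(1+K^2+R_1)$. By reflection the same holds with index 2. Equation (17) with $F=1$ and Lemma 2 now give
$$K\le C_1(1+\varepsilon K^2).\tag{19}$$

In the variable $y$ the weight is $(1+y/s_1)^{ba_1+b-1}(1+y/s_2)^{ba_2+b-1}(1+y)^{-bA}$. So $K$ and equation (17) extend continuously to the end of the path.

At the end, $p=(1-s)^{n_0}$, with $n_0=2$ in (I) and $n_0=1$ in (II). By (16), $\tilde\Theta$ vanishes to order $n_0$ at $s=1$, so $\ell=0$. Also $|\Pi\omega|\ge c\mathsf h|1-s|^{n_0}$, and $|\hat g|+|\hat g'|\le CN\le C\mathsf h$ by (9). After enlarging $C_1$, we get at each point of $D(1)$
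$$|\mathbb E\hat g(s)|\le C_1\big(1+\varepsilon|1-s|\,|\mathbb E\hat g(s)|^2\big).$$
The left side is at most $C_1$ at $s=1$, and for small $\varepsilon$ it cannot equal $2C_1$ anywhere. Thus $K<2C_1$ at the end of the path. By (14) and (19), $K$ cannot equal $2C_1$ anywhere on the path. Continuity gives $K<2C_1$ throughout. ∎

We now expand the moments $\mathcal M_l=\mathbb E[\hat g(\sigma_1)\cdots\hat g(\sigma_l)]$. Comparing poles and growth in $s$ shows that, modulo functions annihilated by $\mathcal K$,
$$\frac{s\,\Pi(-y)}{s+y}\quad\text{equals}\quad\frac{y^2\Pi(s)}{s(s+y)}-\frac ys .$$
So the part of $\tilde\nabla\hat g(\sigma)$ coming from $\nu-\mu$ may be replaced by
$$J(s,\sigma)=-\frac\sigma s\,\partial_\sigma\Big[\Pi(s)\,\sigma\,\frac{\hat g(s)-\hat g(\sigma)}{s-\sigma}-\hat g(\sigma)\Big].$$
The part coming from $\mu$ is given by (6). Let $F=\prod_{i\le l}\hat g(\sigma_i)$, and let $F_i$ omit the $i$th factor. Then (17) reads
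$$\mathbb E[\hat g(s)F]=\hat m(s)\,\mathbb EF+\sum_i\hat B(s,\sigma_i)\,\mathbb EF_i+\mathcal K\,\mathbb E\Big[F\tilde\Theta+\frac1b\sum_iF_iJ(\cdot,\sigma_i)\Big](s).\tag{20}$$

Abbreviate this as $\mathcal M_{l+1}=\mathcal G(\mathcal M_l,\mathcal M_{l-1})+\mathcal{KT}(\mathcal M_{l+2},\mathcal M_{l+1},\mathcal M_l)$, with $\mathcal G,\mathcal T$ linear. Define $\mathcal M^{(j)}$ recursively by
$$\mathcal M^{(j)}_{l+1}=\mathcal G(\mathcal M^{(j)})+\mathcal{KT}(\mathcal M^{(j-1)}),\qquad\mathcal M^{(j)}_0=\delta_{j0},\qquad\mathcal M^{(-1)}=0.\tag{21}$$
At fixed $\alpha_i,\zeta_i$, the operator $\mathcal K$ is proportional to $1/N$, while $\mathcal G,\mathcal T$ do not depend on $N$. So $\mathcal M^{(j)}$ is proportional to $N^{-j}$. Let $\Theta^{(j)}$ be the result of substituting $\mathcal M^{(j)}$ for $\mathcal M$ in $\mathbb E\Theta(z_1)$.

**Lemma 4.** *Under the hypothesis of Lemma 3, along the flow (10), for $j\ge1$ and $n\ge0$,*
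$$|\Theta^{(j)}|\le C\varepsilon_1\varepsilon^{j-1}\frac{\dot r_1}{r_1},\qquad\Big|\mathbb E\Theta(z_1)-\sum_{j=0}^n\Theta^{(j)}\Big|\le C\varepsilon_1\varepsilon^n\frac{\dot r_1}{r_1}.$$

*Proof.* By (18) and Cauchy's estimates, $\mathcal T$ maps bounded functions to functions with bounded norms $\|\cdot\|_i$, at the price of any fixed decrease of $\delta$. For $J$, the difference quotient is bounded directly when $|s-\sigma|\ge c|\sigma|$, and by Cauchy's estimate otherwise. By Lemma 2, $\mathcal K$ then gains a factor $\varepsilon$ on $D$ and a factor $\varepsilon_1$ on $D_1$.

The remainders $\mathcal R^{(n)}=\mathcal M-\sum_{j\le n}\mathcal M^{(j)}$ satisfy the recursion in (21), with $\mathcal R_0^{(n)}=0$ for $n\ge0$. Also $\mathcal R^{(-1)}=\mathcal M$ is bounded by Lemma 3. Use induction on $n$, with $\delta=\frac12+2^{-n-2}$, and for each $n$ induction on $l$. This gives $\mathcal R^{(n)}_l=O(\varepsilon^{n+1})$ on $D$, and $O(\varepsilon_1\varepsilon^n)$ when all arguments lie in $D_1$. The same induction bounds $\mathcal M^{(j)}$.

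Finally, $\Theta(z_1)=-k\tilde\Theta(r_1)/p(r_1)$, that is,
$$\Theta(z_1)=\frac{k(1-r_1)}{r_1}\Big[\hat g^2+\gamma\hat g-\gamma s\hat g'-\gamma s\frac{p'}p\hat g\Big]_{s=r_1}.\tag{22}$$
Since $|p'/p|\le2/(s_1-r_1)$ at $r_1$, (12) bounds the coefficients of $\hat g^2$, $\hat g$ and $s\hat g'$ by $C\dot r_1/r_1$. ∎

## 4. The joint distribution

### 4.1 Case 1: two effective barriers

In situation (I) put
$$\Lambda=\kappa\log\frac{h_1h_2}{N^2}+b\gamma^2\log\frac{(1+v_1)(1+v_2)}{2(v_1+v_2)},\qquad C_N=\frac{\mathcal S(1,1)}{Z(0,1)}\,4^{bN^2}\Big(\frac\pi{4N}\Big)^{(b-1)N}.$$

**Theorem 1.** *For each $\beta>0$ there are constants $L_\beta$ and $C_{\beta,n}$, and functions $\xi_j$ of $(\beta,\alpha_1,\alpha_2,\zeta_1,\zeta_2)$, with the following property. Let $N\ge1$, $M_1,M_2\ge N$ and $0<\zeta_1<\zeta_2<1$ be in situation (I), with $\rho:=\min(\rho_1,\rho_2)\ge L_\beta$. Then for every $n\ge0$,*
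$$\Big|\log\frac{P_N(\zeta_1,\zeta_2)}{C_N}+bN^2S-(b-1)H-\Lambda-\sum_{j=1}^n\frac{\xi_j}{N^j}\Big|\le\frac{C_{\beta,n}}{\rho^{\,n+1}},\qquad\frac{|\xi_j|}{N^j}\le\frac{C_{\beta,j}}{\rho^{\,j}}.\tag{23}$$

*Proof.* Appendix A shows that $\dot\Lambda=-b\Theta^{(0)}$ along (10). Put $\Xi=\log(P_N/C_N)+bN^2S-(b-1)H-\Lambda$. By (15),
$$\dot\Xi=-b\big(\mathbb E\Theta(z_1)-\Theta^{(0)}\big).$$
Since $\Xi$ is invariant under reflection, the mirror statement holds on the mirror stretches.

At the end of the path $w_i,v_i\to1$ and $h_1,h_2,h_3\to N$, so $\Lambda\to0$. The weight $\mathsf w$ becomes constant on $[\zeta_1,\zeta_2]$ up to a factor $1+o(1)$. With $N,M_1,M_2$ fixed, this gives
$$Z\sim\Delta^{bN^2-(b-1)N}\mathsf w(\zeta_1)^N\mathcal S(1,1),\qquad H=N\log\frac{4N\chi(\zeta_1)}{\pi\Delta}+o(1),$$
$$-N^2S=N^2\log\frac\Delta4+Na_1\log\zeta_1+Na_2\log(1-\zeta_1)+o(1).$$
Hence $\Xi\to0$.

Define $N^{-j}\xi_j=b\int\Theta^{(j)}dt$ over the path, using the mirror quantity on mirror stretches. Integrating Lemma 4 with the help of (14) proves (23).

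All constants are independent of $a_i$. So the case $a_i=0$ follows by letting $\alpha_i\downarrow0$ along a subsequence on which the $\xi_j$ converge. ∎

### 4.2 Case 2: one effective barrier

In situation (II) put $A'=N+M_2$ and
$$\Lambda=\kappa\log\frac{A'h_1}{2NM_2}+\frac\kappa3\log\frac{a_2^2h_3}{2NM_2A'}+b\gamma^2\log\frac{1+v_1}2,\qquad C_N=\frac{\mathcal S(1,ba_2+b)}{Z(0,1)}\,e^{bI_0-(b-1)H_0},$$
where
$$I_0=\tfrac12A'^2\log A'+\tfrac12a_2^2\log a_2-M_2^2\log M_2-N^2\log N,\qquad H_0=N\log\frac{A'}{2\pi}+\frac{a_2}2\log\frac{A'}{a_2}.$$

**Theorem 2.** *Let $N\ge1$, $M_1,M_2\ge N$ and $\zeta_-<\zeta_1<1$, and evaluate all quantities at $(u_1,u_2)=(\zeta_1,U(\zeta_1))$. If $\rho:=\rho_1\ge L_\beta$, then (23) holds for $P_N(\zeta_1,1)$, with these $\Lambda,C_N$ and with functions $\xi_j$ of $(\beta,\alpha_1,\alpha_2,\zeta_1)$.*

*Proof.* Since $R_1\ge\rho_1$, only the end of the path needs a new argument. As $\zeta_1\to1$ we have $w_1,v_1\to1$, and $h_2=0$ gives $w_2\to A'/a_2$. Thus $h_1\to2NM_2/A'$ and, by (B.1), $h_3\to2NM_2A'/a_2^2$. So $\Lambda\to0$, and $H\to H_0$ by (2). The formula for $S$ gives
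$$N^2S+NM_2\log(1-\zeta_1)\to I_0 .$$
Rescaling $[\zeta_1,1]$ to $[0,1]$ gives $Z\sim(1-\zeta_1)^{bNM_2}\mathcal S(1,ba_2+b)$. Hence $\Xi\to0$ as before. ∎

Reflection gives the corresponding result for $P_N(0,\zeta_2)$.

### 4.3 Case 3: a barrier at or beyond the edge

From now on $N\to\infty$ under the following assumption, and constants may depend on the limits in it.

**(R)** For each $i$, either $a_i/N$ has a limit in $(0,\infty)$ (a soft edge), or $a_i$ has a finite limit (a hard edge).

For $\zeta\in[\zeta_-,1)$, evaluate $U=U(\zeta)$ and $h_3$ in situation (II), by continuity at $\zeta_-$. Define
$$\Psi_N(x;\zeta)=\begin{cases}F_\beta(\theta),\quad\theta=h_3^{2/3}\,\dfrac{x-U}{U-\zeta},&\text{if the upper edge is soft},\\[3mm] T_{\beta,a}(\theta),\quad\theta=\dfrac{(A-a_1\sqrt\zeta)^2(1-x)}{4(1-\zeta)},&\text{if }a_2\to a.\end{cases}$$
At $\zeta=\zeta_-$, the variable $\theta$ is that of (3), or that of (4) up to a factor $1+o(1)$.

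**Theorem 3.** *Under (R), uniformly in $0\le\zeta_1<\zeta_2\le1$,*
$$\frac{P_N(\zeta_1,\zeta_2)}{P_N(\zeta_1,1)}=\Psi_N\big(\zeta_2;\max(\zeta_1,\zeta_-)\big)+o(1).$$

*Proof.* It suffices to treat an arbitrary sequence of barriers. If $a_i=0$, replace it by a positive number so small that both sides change by $o(1)$. In Steps 1 and 2 we assume that $\rho_1\to\infty$ for the gas on $[\zeta_1,1]$, and follow this gas along (10).

*Step 1: the flow preserves $\theta$.* A transported point satisfies
$$\frac d{dt}\log y=-k\,\frac{1+y}{r_1+y},$$
and the edge $y_*$ is such a point. From $h_2=0$ we have $A'\le a_2w_2\le A$.

At a soft edge, therefore, $y_*\asymp1$, and $h_3\asymp N$ by (B.2). By (13), near $\log y_*$ the flow maps and their inverses have bounded first and second derivatives in $\log y$. To first order, $\theta$ is a multiple of $\log(y/y_*)$ of size $N^{2/3}$. This multiple is determined by $\mu$, since $\mu([x,U])\sim\frac2{3\pi}|\theta|^{3/2}$ as $x\uparrow U$. As $\mu$ is transported, bounded values of $\theta$ change by $O(N^{-2/3})$ along the flow.

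At a hard edge, $y_*\ge cN^2$. For $\theta$ in a compact subset of $(0,\infty)$ we have $y\asymp N^2$ and $\theta=(1+o(1))a_2^2y_*/(4y)$. By (13), the flow changes $\log(y/y_*)$ by $O(N^{-2})$. So $\theta$ again changes by $o(1)$.

*Step 2: the flow preserves the law of $\theta$.* Let $\Phi$ be a fixed smooth function of $\theta(\lambda_{\max})$, whose derivative has compact support in $\mathbb R$ (soft edge) or in $(0,\infty)$ (hard edge). Let $\Phi_t$ be its transport by the flow. By Step 1, $\Phi_t$ is bounded, is constant for $y\le c$, and is $CN^{2/3}$-Lipschitz in $\log y$. The change of variables that gave (15) gives
$$\frac d{dt}\mathbb E\Phi_t=-b\,\mathrm{Cov}(\Phi_t,\Theta(z_1)).$$

By (16), $|\tilde\nabla\Phi_t|\le CN^{2/3}r_1/s_1$ on $D_1$. By Lemma 2 and (9), the contribution of this term to (17) is
$$O\Big(\frac{N^{2/3}r_1^2}{s_1R_1}\Big)=O\big(\sqrt{r_1}\,N^{-1/3}\big).$$
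Apply (17) with $F=\Phi_t$, and then with $F=\Phi_t\hat g(r_1)$ as in (20). Put $\varepsilon'=1/R_1+\sqrt{r_1}N^{-1/3}$. Lemmas 2 and 3 give, on $D_1(\frac12)$,
$$\mathbb E[\Phi_t\hat g]=\hat m\,\mathbb E\Phi_t+O(\varepsilon'),\qquad\mathbb E[\Phi_t\hat g(r_1)^2]=\big(\hat m(r_1)^2+\hat B(r_1,r_1)\big)\mathbb E\Phi_t+O(\varepsilon').$$
The same holds with $\Phi_t$ replaced by 1. By (22) the covariance is $O(\varepsilon'\dot r_1/r_1)$. By (14), the total change of $\mathbb E\Phi_t$ is $O(1/\rho_1+N^{-1/3})$.

At the end of the flow, the points $y_i/(1+y_i)$ form the unconstrained Jacobi ensemble with $M_1-N=1/b-1$ and the same $M_2$. There $\theta$ agrees with the variable of (3) or (4) up to $o(1)$. Hence $\theta(\lambda_{\max})$ has the asserted limit law at the start of the flow as well. The limit is continuous, so the distribution functions converge uniformly.

*Step 3: the remaining values of $\zeta_1$.* Put $\zeta'=\zeta_-+N^{-1/2}$ if the lower edge is soft, and $\zeta'=1/N$ if it is hard. By (B.4), Steps 1 and 2 cover $\zeta_1\ge\zeta'$.

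For $\zeta_1\le\zeta'$, stochastic comparison places the ratio in the theorem between its values at $\zeta_1=\zeta'$ and $\zeta_1=0$. The latter is given by (3) or (4). So it remains to show that
$$\Psi_N(\cdot\,;\zeta)-\Psi_N(\cdot\,;\zeta_-)\to0\quad\text{uniformly for }\zeta\in[\zeta_-,\zeta'].\tag{24}$$
At a hard upper edge, $\theta$ changes by a factor $1+o(1)$, which proves (24).

At a soft upper edge, (10) and (B.1) give $U'(\zeta)=\psi(U)/\psi(\zeta)=h_1/h_3\le Ch_1/N$. We always have $h_1\le CN$. If the lower edge is soft, $h_1$ vanishes at $\zeta_-$ and has derivative $O(N)$, so $h_1\le CN(\zeta-\zeta_-)$. In both cases $U(\zeta)-\zeta_+=O(1/N)$. Since $z_1=a_1w_1/A$, the scale $h_3^{2/3}/(U-\zeta)$ changes by a factor $1+o(1)$. This proves (24). ∎

### 4.4 Summary of the joint distribution

**Corollary 4.** *Assume (R). Every sequence of barriers $0\le\zeta_1<\zeta_2\le1$ has a subsequence along which, up to reflection, one of the following holds.*

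*(a) Both $P_N(\zeta_1,1)$ and $P_N(0,\zeta_2)$ are bounded below. Then $P_N(\zeta_1,\zeta_2)\sim P_N(\zeta_1,1)P_N(0,\zeta_2)$, a product of two edge laws.*

*(b) We have $\rho_1\to\infty$ in situation (II), and $\Psi_N(\zeta_2;\zeta_1)$ is bounded below. Then, with the quantities of Theorem 2,*
$$P_N(\zeta_1,\zeta_2)\sim C_Ne^{-bN^2S+(b-1)H+\Lambda}\,\Psi_N(\zeta_2;\zeta_1).$$

*(c) Situation (I) holds and $\rho_1,\rho_2\to\infty$. Then, with the quantities of Theorem 1,*
$$P_N(\zeta_1,\zeta_2)\sim C_Ne^{-bN^2S+(b-1)H+\Lambda}.$$

*Here $\sim$ means that the ratio tends to 1.*

*Proof.* In (a) we have $\zeta_1\le\zeta'$ eventually, so Theorem 3 and (24) give the formula. The formulas in (b) and (c) follow from Theorems 1–3. It remains to see that the list is complete.

If no subsequence is in (a), we may assume $P_N(\zeta_1,1)\to0$. The limit laws are positive, so $N^{2/3}(\zeta_1-\zeta_-)\to\infty$ at a soft lower edge and $N^2\zeta_1\to\infty$ at a hard one. By (B.4), $\rho_1\to\infty$ in (II), and also in (I) whenever (I) holds.

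If no subsequence is in (b), then $\Psi_N(\zeta_2;\zeta_1)\to0$. Take $(u_1,u_2)=(\zeta_1,\zeta_2)$. At a soft upper edge, $\theta\to-\infty$, and concavity gives
$$h_2\ge N\,\frac{U-\zeta_2}{U-\zeta_1}\gg N^{1/3},\qquad w_2\le A/a_2\le C.$$
At a hard upper edge, $\theta\to\infty$. Then $w_2\ll N$ and $h_2\ge N-a_2w_2/2\ge N/2$. In both cases (I) holds, and $\rho_2\to\infty$ by (B.2). ∎

## 5. Summary and conclusions

The Coulomb gas formula of [1] is the first term of an expansion whose accuracy depends only on how strongly the barriers compress the gas. The expansion is uniform over square, nearly square and arbitrarily rectangular matrices. Under (R), it is completed by a Tracy–Widom or hard-edge factor where a barrier stops being effective. The exponent $\kappa=(\beta/2+2/\beta-3)/8$ agrees with the power in the left tail of $F_\beta$ [8–10].

Theorem 3 gives no rate and does not cover $1\ll M_i-N\ll N$ or $M_i\gg N$. We have also not refined the small probabilities, studied in [1, 5], that an eigenvalue lies far outside the spectrum.

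## Appendix A. The term of order one

We prove that $\dot\Lambda=-b\Theta^{(0)}$, where
$$\Theta^{(0)}=\chi(z_1)\big(B(z_1,z_1)+m(z_1)^2\big)+\gamma(\chi m)'(z_1).$$
Use the coordinate $\tau=\log w$, and put $\tau_i=\log v_i$, $l_i=\log w_i$. Then
$$Y\,dz\propto\frac{\sinh(\tau-\tau_1)\sinh(\tau-\tau_2)}{\sinh\tau\,\sinh(\tau-l_1)\sinh(\tau-l_2)}\,d\tau,\qquad\chi\frac{d\tau}{dz}\propto\sinh(\tau-l_1)\sinh(\tau-l_2).$$
In (II), $\tau_2=+\infty$ and $\sinh(\tau-\tau_2)$ is replaced by $e^{-\tau}$.

Divide both the velocity and $\Theta^{(0)}$ by $\chi(z_1)\tau'(z_1)^2$. Transported points then have velocity $\coth(\tau-\tau_1)+\coth\tau_1$. Put $L=\coth(\tau_1-l_1)+\coth(\tau_1-l_2)$. The transport equation at the zeros of $Y$ gives
$$\dot\tau_1=\coth(\tau_1-\tau_2)-L,\qquad\dot\tau_2=\coth\tau_1-\coth(\tau_1-\tau_2).$$

As $\tau\to-\infty$, $Y\,dz\sim2h_1e^\tau d\tau$. As $\tau\to+\infty$, it is asymptotic to $-2h_2e^{-\tau}d\tau$ in (I) and to $2h_3e^{-3\tau}d\tau$ in (II). Hence $\log h_1$ has derivative $1-\coth\tau_1$. Likewise $\log h_2$ in (I), and $\frac13\log h_3$ in (II), have derivative $1+\coth\tau_1$. Therefore
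$$\dot\Lambda=2\kappa+b\gamma^2\dot\Omega,\qquad\Omega=\log\frac{\cosh(\tau_1/2)\cosh(\tau_2/2)}{\cosh((\tau_1-\tau_2)/2)},$$
where $\Omega=\log\frac{1+v_1}2$ in (II).

Put $x_0=\tanh\frac{\tau_1}2$ and $x_2=\tanh\frac{\tau_1-\tau_2}2$. Then
$$\dot\tau_1=\frac{1+x_2^2}{2x_2}-L,\qquad\dot\tau_2=\frac{(x_2-x_0)(1-x_0x_2)}{2x_0x_2},\qquad\tanh\frac{\tau_2}2+x_2=\frac{x_0(1-x_2^2)}{1-x_0x_2}.$$
Consequently
$$\dot\Omega=\tfrac12(x_0-x_2)\dot\tau_1+\tfrac12\big(\tanh\tfrac{\tau_2}2+x_2\big)\dot\tau_2=\tfrac12(x_0-x_2)(x_2-L).$$
This also holds in (II), where $x_2=-1$.

On the other hand, let $u=Q/2$ as a function of $\tau$. At $\tau_1$ we have $u'=\frac12(x_2-x_0)$ and $u''=\frac14(1-x_2^2+x_0^2)$. Since $m\,dz=-\gamma\,du$,
$$\Theta^{(0)}=\frac1{4b}+\gamma^2(u'^2-u''-Lu')=\frac1{4b}-\gamma^2\Big(\frac14+\dot\Omega\Big).$$
Thus $-b\Theta^{(0)}=2\kappa+b\gamma^2\dot\Omega$, as required.

## Appendix B. Identities and bounds for the constrained density

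Evaluating the numerators in (1) at $0,u_1,u_2$ gives
$$z_1z_2=\frac{a_1\sqrt{u_1u_2}}A,\qquad h_1=\frac{A(u_1-z_1)(z_2-u_1)}{2\chi(u_1)},\qquad h_3=\frac{h_1w_1^2w_2^2}{v_1^2},\qquad\text{and in (I)}\quad h_3=h_2v_2^2.\tag{B.1}$$

Put $\eta=(x-u_1)/(u_2-x)$ and $\varpi_c=c\,d\eta/[\pi\sqrt\eta(\eta+c^2)]$. Then
$$\mu=\tfrac12(A\varpi_1-a_1\varpi_{w_1}-a_2\varpi_{w_2}),\qquad\chi f=\frac{h_3}{\pi(w_2^2-w_1^2)}\,\frac{(\eta+v_1^2)(1+\eta/v_2^2)}{\sqrt\eta\,(1+\eta)}.$$
The Poisson formula $\int\log(\eta+v^2)\,d\varpi_c=2\log(c+v)$ gives (2).

The density of $\mu$ in $\eta$ is
$$\frac{h_1}{\pi\sqrt\eta\,(1+\eta)}\cdot\frac{1+\eta/v_1^2}{1+\eta/w_1^2}\cdot\frac{1+\eta/v_2^2}{1+\eta/w_2^2}.$$
The product of the last two factors is at most $w_1^2/v_1^2$, and is comparable to this on $[1,2]$. Hence $N\asymp h_1w_1^2/v_1^2$, with absolute constants. Together with its mirror image in (I), this gives
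$$h_3\asymp Nw_2^2,\qquad\rho_1\asymp\frac{w_1h_1^{3/2}}{\sqrt N},\qquad\rho_2\asymp\frac{h_2^{3/2}}{w_2\sqrt N}.\tag{B.2}$$

As a function of $u_1$, $h_1$ is concave and equals $N$ at $u_1=u_2$. It is nonnegative at $u_1=\zeta_-$, by the Cauchy–Schwarz inequality and the equation for $\zeta_-$. So
$$h_1\ge N(u_1-\zeta_-)\qquad\text{for }\zeta_-\le u_1<u_2.\tag{B.3}$$
Also $w_1\ge\sqrt{u_1}$ and $h_1\ge N-a_1/(2w_1)$. Therefore, in both situations,
$$\rho_1\ge cN\sqrt{\zeta_1}\,(\zeta_1-\zeta_-)_+^{3/2},\qquad\text{and}\qquad\rho_1\ge cN\sqrt{\zeta_1}\ \text{ if }N\sqrt{\zeta_1}\ge a_1.\tag{B.4}$$
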